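\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\vec}{\mathbf}
\renewcommand{\bar}{\overline}
\renewcommand{\hat}{\widehat}
\newcommand{\ubar}{\underline}
\newcommand{\bbR}{\mathbb{R}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}

\title{Pushing Toward the Wall: Sharp Recoil Laws for\\ Recursive Square-Root CBF Safety Filters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The recursive square-root filter of Fisher and Annaswamy keeps an input-constrained chain of $n$ integrators on one side of a wall. We ask where the plant ends up when the nominal input keeps pushing it toward that wall. For $n\geq3$ and any admissible parameters, every trajectory in the filter's safe set stays bounded if the push is bounded away from zero. For $n\geq4$, however, a plant released from rest in the interior of that set under a weak constant push $\mu$ is repelled. It eventually stays at distance $(\kappa_1+o(1))\mu^{-2^{n-2}}$ from the wall as $\mu\to0$. We compute $\kappa_1$ and show that, to leading order, no initial state ends up farther away. For $n\geq4$, the same mechanism traps an open set of initial states under linear nominal controllers of sufficiently low bandwidth, even when the setpoint is safe. Finally, we give an explicit tuning rule under which every trajectory in the safe set comes to rest, provided that the push exceeds the filter's braking level.
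\end{abstract}

\section{Introduction} \label{sec:intro}

A safety filter based on a control barrier function (CBF) \cite{ames} alters a nominal input as little as possible while keeping the state in a safe set. Under input limits, the main difficulty is to keep the filter feasible. For chains of integrators, analytical invariant sets were obtained in \cite{doeser} up to order four. Building on the input-constrained CBFs of \cite{agrawal}, Fisher and Annaswamy \cite{FA} obtained a feasible analytical filter of every order by nesting square roots.

Invariance does not say where a filtered plant goes, and a growing literature addresses this. CBF-based controllers can create stable undesired equilibria \cite{reis}, as well as limit cycles and unbounded trajectories \cite{mestres}. Minimum phase conditions for bounded internal states are given in \cite{choi}, for barriers whose relative degree is below the order of the plant. The closest works to ours are \cite{mma,mousavi,kiss}, which study linear plants with affine constraints. They give tests for stability and boundedness, and \cite{kiss} includes a numerically computed limit cycle in dimension three. These results do not cover the filter in \cite{FA}, whose barrier is nonlinear and whose safe set has an unbounded boundary. In addition, a nested feedback with bounded input need not keep an integrator chain bounded merely because it is safe. Already for $n\geq3$, no saturated linear feedback is globally stabilizing \cite{sussmann}, and the nested saturations of \cite{teel92} come with conditions on their levels.

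In this paper, we consider a nominal input that persistently pushes toward the wall, as happens when a target lies beyond it. The simulations in \cite{FA} suggest that the plant then stops near the wall. We show that a weak push has the opposite effect. The top of the chain oscillates, the lower levels turn this oscillation into a steady offset, and each level squares the offset of the one above. To our knowledge, this repulsion has not been described before.

Our contributions, all for a single input, a single wall and initial states in the filter's safe set, are:
\begin{enumerate}
\item ultimate boundedness under a persistent push, for every $n\geq3$ and with no condition on the parameters beyond feasibility,
\item the exact asymptotic distance under a weak constant push, attained from every rest state in the interior of the safe set,
\item the corresponding law for low-bandwidth linear nominal controllers, on an open set of initial states and for $n\geq4$, and
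\item a tuning rule that guarantees convergence to rest under sufficiently strong pushes.
\end{enumerate}
We borrow the method of rescaling trajectories and classifying their limits from the theory of fluid limits \cite{dai}. The tuning rule uses top-down and asymptotic small-gain arguments in the manner of \cite{teel92,teel96}. Repeated contact with a third-order state constraint is also familiar in optimal control \cite{robbins}.

Section \ref{sec:prelim} recalls the filter and states the lemma on which the analysis rests. Section \ref{sec:problems} poses three problems, which are solved in Sections \ref{sec:push}--\ref{sec:tuning}. Section \ref{sec:conclusion} concludes, and the appendices contain the proofs.

\section{Preliminaries} \label{sec:prelim}

Throughout, $n\geq3$ and the plant is
\begin{equation}
\dot x_1=x_2,\ \dots,\ \dot x_{n-1}=x_n,\ \dot x_n=u,\qquad \ubar u\leq u\leq\bar u,
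\end{equation}
with $\ubar u<0<\bar u$. The wall is at $x_1=0$.

\subsection{Definitions}

Parameters $\gamma_1,\dots,\gamma_n,\epsilon_1,\dots,\epsilon_n>0$ are \emph{admissible} if $\gamma_{n-1}^2\leq2\bar u$. We fix admissible parameters and write
\[
a_0=0,\qquad a_i=\gamma_i^2/2,\qquad b_i=a_{i-1}+\epsilon_i,\qquad \ell_i=\epsilon_i^2/\gamma_i^2,\qquad a=a_{n-2}.
\]
The recursion and safe set of \cite[Section 4]{FA} are
\begin{equation} \label{eq:rec}
h_1=x_1,\qquad w_i=\gamma_i\sqrt{h_i},\qquad h_{i+1}=x_{i+1}+w_i-b_i,\qquad \bar S=\{\vec x:h_i\geq\ell_i\ \forall i\}.
\end{equation}
Set $w_0=0$. For $i<n$, along any plant trajectory on which all $h_j$ are positive,
\begin{equation} \label{eq:dyn}
\dot h_i=x_{i+1}+\dot w_{i-1}=h_{i+1}-w_i+b_i+\dot w_{i-1},\qquad \dot w_i=\frac{a_i\dot h_i}{w_i}\geq-a_i.
\end{equation}
The inequality follows by induction on $i$. These derivatives depend only on the state, and the offset $\Delta_{i+1}$ of \cite{FA} equals $\dot w_i+a_i$. Let $v$ be the nominal input $u_{nom}$ clipped to $[\ubar u,\bar u]$. The filter of \cite[Theorem 1]{FA} is then
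\begin{equation} \label{eq:filter}
u=\max\{v,-c\},\qquad c=w_n-\epsilon_n+\dot w_{n-1}.
\end{equation}
It is \emph{active} when $u>v$. Since $\dot h_i\geq\epsilon_i-w_i$ for all $i$, the set $\bar S$ is forward-invariant. On $\bar S$ we have $-c\leq a_{n-1}\leq\bar u$, and we call $a_{n-1}$ the \emph{braking level}. Also, since $w_i\geq\epsilon_i$ on $\bar S$,
\begin{equation} \label{eq:xbounds}
-w_{i-1}\leq x_i\leq h_i+a_{i-2}\qquad(2\leq i\leq n).
\end{equation}

Define $h_n^*=\ell_n$ and, for $i=n-1,\dots,1$,
\[
w_i^*=h_{i+1}^*+b_i,\qquad h_i^*=(w_i^*/\gamma_i)^2.
\]
Put $d_*=h_1^*$. By monotonicity, the rest state $(d,0,\dots,0)$ lies in $\bar S$ exactly when $d\geq d_*$, and in its interior exactly when $d>d_*$. We write $\vec x^*=(d_*,0,\dots,0)$.

All trajectories below lie in $\bar S$, and nominal signals are piecewise continuous. The letter $C$ denotes constants that may change from line to line. Unless stated otherwise, they depend only on $n$, the parameters and any subscripts.

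\subsection{A Lemma on the Coupling Between Levels}

In \eqref{eq:dyn}, the lower levels act on level $i$ through $\dot w_{i-1}$, which has no upper bound on $\bar S$. Its integral, however, is controlled by level $i$ alone.

\begin{lemma} \label{lem:rise}
Let $1\leq i\leq n-1$, $s\leq t$ and $\delta>0$. Along every plant trajectory in $\bar S$, whatever the input,
\begin{align}
w_{i-1}(t)-w_{i-1}(s)&\leq C\Big(\int_s^t h_i\Big)^{1/2}, \label{eq:rise1}\\
w_{i-1}(t)-w_{i-1}(s)&\leq \delta\int_s^t w_i+C_\delta\big(t-s+w_i(t)\big). \label{eq:rise2}
\end{align}
\end{lemma}
\begin{proof} See Appendix \ref{app:rise}. \end{proof}

\section{Problem Statements} \label{sec:problems}

A nominal input is a \emph{push of strength at least $\mu$} if $u_{nom}(t)\leq-\mu$ for all $t$, where $0<\mu\leq-\ubar u$. Under a push, $\vec x^*$ is the only equilibrium in $\bar S$.

\begin{problem}[Weak push] \label{p:push}
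Decide whether trajectories remain bounded under a push. Find the long-run distance from the wall when $u_{nom}\equiv-\mu$ and $\mu$ is small.
\end{problem}

\begin{problem}[Linear feedback] \label{p:lin}
Decide whether the filter can hold the plant far from a setpoint when $u_{nom}$ is a linear regulator, and find how far.
\end{problem}

\begin{problem}[Settling] \label{p:settle}
Find conditions under which a push brings every state in $\bar S$ to $\vec x^*$.
\end{problem}

\section{Solution to Problem \ref{p:push}} \label{sec:push}

Define
\begin{equation}
L_i=\mu^{-2^{n-1-i}}\quad(1\leq i\leq n),\qquad p=2^{n-2}.
\end{equation}
Thus $L_{n-1}=\mu^{-1}$, $L_i=L_{i+1}^2$ and $L_1=\mu^{-p}$.

\begin{theorem} \label{thm:bounded}
Let $n\geq3$ and $\mu\leq1$. Under any push of strength at least $\mu$, every trajectory starting in $\bar S$ is bounded, and $\limsup_{t\to\infty}|x_i(t)|\leq CL_i$ for all $i$. The constant $C$ depends only on $n$ and the parameters.
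\end{theorem}
\begin{proof} See Appendix \ref{app:bounded}. \end{proof}

The doubly exponential power in $L_1$ is attained. Let $\Pi$ be the function of period $32a/9$ given by
\begin{equation} \label{eq:Pi}
\Pi(s)=\begin{cases} as^2/2-s^3/6, & 0\leq s\leq 8a/3,\\ \frac a2\,(32a/9-s)^2, & 8a/3\leq s\leq 32a/9.\end{cases}
\end{equation}
Its maximum is $2a^3/3$. Its integral over a period is $(\frac{256}{243}+\frac{256}{2187})a^4$, so its mean is $\kappa_{n-2}:=\frac{80}{243}a^3$. Define $\kappa_i=(\kappa_{i+1}/\gamma_i)^2$ for $i\leq n-3$, which gives
\begin{equation}
\kappa_1=\Big(\frac{10\,\gamma_{n-2}^6}{243}\Big)^{2^{n-3}}\prod_{i=1}^{n-3}\gamma_i^{-2^i}.
\end{equation}

\begin{theorem} \label{thm:recoil}
Let $n\geq3$, fix any admissible parameters, and fix $d>d_*$ and $\eta>0$. Let $\vec x(t)$ be the trajectory from $(d,0,\dots,0)$ under $u_{nom}\equiv-\mu$. For all sufficiently small $\mu>0$, the following hold.
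\begin{enumerate}
\item[(a)] For every sufficiently large $t$, there is a phase $\beta$ such that
\[
|\mu^2h_{n-2}(t+s/\mu)-\Pi(s-\beta)|\leq\eta\qquad\text{for }0\leq s\leq1/\eta.
\]
\item[(b)] If $n\geq4$, then $|\mu^{p}x_1(t)-\kappa_1|\leq\eta$ for every sufficiently large $t$.
\item[(c)] If $n\geq4$, then every trajectory in $\bar S$ under the same push satisfies $\limsup_{t\to\infty}\mu^px_1(t)\leq\kappa_1+\eta$. If $n=3$, the same holds with $2a^3/3$ in place of $\kappa_1$.
\end{enumerate}
\end{theorem}
\begin{proof} See Appendices \ref{app:limit} and \ref{app:recoil}. \end{proof}

To leading order, the distance in (b) does not depend on $d$, on $\gamma_{n-1}$ and $\gamma_n$, or on any $\epsilon_i$.

\subsection{Intuition: Why Does a Push Repel?}

Take $n=4$, the order of the horizontal quadrotor dynamics in \cite{FA}. The constraint $h_2\geq\ell_2$ limits the approach speed to about $\gamma_1\sqrt{x_1}$. When the plant nears this limit, the filter brakes with jerk $x_4\approx a$. Afterward the filter never reduces the input, so only the weak push can remove this jerk. That takes a time of order $1/\mu$, during which the velocity rebounds from its limit by an amount of order $\mu^{-2}$. The velocity then returns, and the filter brakes again.

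On average, the velocity exceeds its lower limit by $\kappa_2\mu^{-2}$. The plant therefore drifts away from the wall until $\gamma_1\sqrt{x_1}$ equals this excess, at
\[
x_1\approx\frac{100\,\gamma_2^{12}}{59049\,\gamma_1^2\,\mu^4}.
\]
Halving the push multiplies the distance by sixteen. Each additional integrator repeats the last step and squares the distance, up to a constant.

\begin{remark}
The same trajectories occur under the $2n$-constraint filter of \cite[Theorem 2]{FA} when the box is wide enough, depending on $\mu$. Widening the box preserves the tuning inequalities of that theorem. Along a fixed bounded trajectory, the offsets of the other $2n-1$ constraints tend to infinity as their bounds recede, so those constraints are never active.
\end{remark}

\section{Solution to Problem \ref{p:lin}} \label{sec:linear}

Fix a setpoint $r\in\bbR$ and a Hurwitz polynomial $s^n+k_ns^{n-1}+\dots+k_1$. The corresponding regulator of bandwidth $\lambda>0$ is
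\begin{equation} \label{eq:lin}
u_{nom}=-k_1\lambda^n(x_1-r)-\sum_{j=2}^nk_j\lambda^{n+1-j}x_j.
\end{equation}

\begin{theorem} \label{thm:linear}
Let $n\geq4$, and fix any admissible parameters and $\eta>0$. Set
\[
D=\kappa_1^{1/(p+1)}\,(k_1\lambda^n)^{-p/(p+1)}.
\]
For all sufficiently small $\lambda$, there is a nonempty open subset of $\bar S$ from which the filtered plant with nominal input \eqref{eq:lin} satisfies $|x_1(t)/D-1|<\eta$ for all $t\geq0$.
\end{theorem}
\begin{proof} See Appendix \ref{app:linear}. \end{proof}

For $n=4$, the distance $D$ grows like $\lambda^{-16/5}$. The theorem includes safe setpoints $r>d_*$, which are locally exponentially stable because the filter is inactive near them.

\begin{remark}
Actuator saturation is not the cause. The proof shows that the vector with entries $\lambda^n(x_1-r)$ and $\lambda^{n+1-j}x_j$, $j\geq2$, tends to zero with $\lambda$ on these initial states. Without the filter, this vector obeys a fixed stable linear equation in the time $\lambda t$. The unfiltered plant would therefore converge to the setpoint without saturating.
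\end{remark}

\section{Solution to Problem \ref{p:settle}} \label{sec:tuning}

By Theorem \ref{thm:recoil}, no fixed parameters make the plant settle under every push. A lower bound on the push is enough if the $\epsilon_i$, introduced in \cite{FA} for numerical reasons, are chosen as follows.

\begin{theorem} \label{thm:tuning}
Let $n\geq3$, and suppose that the parameters are admissible and, with $\gamma_0=0$, satisfy
\begin{equation} \label{eq:rule}
\epsilon_n\geq\gamma_{n-1}^2,\qquad \epsilon_i\geq\gamma_{i-1}^2+\frac{4\epsilon_{i+1}^2}{\gamma_{i+1}^2}\quad(1\leq i\leq n-1).
\end{equation}
Then, under any push of strength at least $\mu>\gamma_{n-1}^2/2$, every trajectory starting in $\bar S$ converges to $\vec x^*$. Moreover, $d_*\leq4\epsilon_1^2/\gamma_1^2$.
\end{theorem}
\begin{proof} See Appendix \ref{app:tuning}. \end{proof}

For any gains $\gamma_i$, the rule is met by computing $\epsilon_n,\dots,\epsilon_1$ in that order. One explicit choice is $\gamma_i=2^{i^2}g$, $\epsilon_1=g^2$, and $\epsilon_i=2\gamma_{i-1}^2$ for $i\geq2$. It gives $d_*\leq g^2$, and it meets the remaining hypotheses for any prescribed $\mu$ once $g$ is small. The cost of a small $g$ is a low permitted approach speed.

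\begin{remark}
A strong push alone is not sufficient. Near $\vec x^*$ the filter is active, and the face $h_n=\ell_n$ is invariant. The linearization on this face has characteristic polynomial proportional to $\sum_{j=0}^{n-1}\tau_1\cdots\tau_js^j$, where $\tau_i=w_i^*/a_i$. For $n=5$, the Routh--Hurwitz test gives a root in the open right half-plane when $\tau_4/\tau_2+\tau_3/\tau_1>1$. If $\bar u\geq1/2$, all $\gamma_i=1$ and all $\epsilon_i\to0$, then $(\tau_1,\dots,\tau_4)\to(\frac{289}{128},\frac{17}{8},\frac32,1)$ and this sum tends to $328/289$. Hence $\vec x^*$ is then unstable under every constant push.
\end{remark}

\section{Conclusions and Future Work} \label{sec:conclusion}

Under a persistent push, the square-root filter always keeps the plant bounded, but for $n\geq4$ a weak constant push leaves it at a distance of order $\mu^{-2^{n-2}}$. We found this distance to leading order, found its counterpart for slow linear regulators, and gave a tuning that removes the effect for pushes above the braking level.

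Theorems \ref{thm:recoil} and \ref{thm:linear} are asymptotic and give no explicit thresholds on $\mu$ or $\lambda$. We have also not shown that the oscillation is a single periodic orbit. These questions, and the behavior near corners in the multi-input setting, remain open.

\appendix
\section{Proof of Lemma \ref{lem:rise}} \label{app:rise}

Inequality \eqref{eq:rise1} is trivial for $i=1$. Suppose that it holds for $i$, and put $T=t-s$, $I=\int_s^th_{i+1}$ and $M=\max_{[s,t]}\sqrt{h_i}$. Integrating \eqref{eq:dyn} up to the time of the maximum gives
\[
M^2\leq h_i(s)+I+b_iT+C\sqrt T\,M.
\]
Since $T\leq I/\ell_{i+1}$, it follows that $M\leq\sqrt{h_i(s)}+C\sqrt I$. This proves \eqref{eq:rise1} for $i+1$.

For \eqref{eq:rise2}, cut $[s,t]$ into consecutive intervals $J_1,\dots,J_N$ of length $P$, of which the first may be shorter. By \eqref{eq:rise1}, $w_{i-1}$ rises by at most $C\sqrt P\max_{J_k}w_i$ over $J_k$. Since $\dot w_i\geq-a_i$,
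\[
\max_{J_k}w_i\leq\frac1P\int_{J_{k+1}}w_i+2a_iP\quad(k<N),\qquad \max_{J_N}w_i\leq w_i(t)+a_iP.
\]
Sum over $k$, use $(N-1)P\leq t-s$ and $w_i(t)\geq\epsilon_i$, and choose $P=(C/\delta)^2$. \hfill$\Box$

\section{Proof of Theorem \ref{thm:bounded}} \label{app:bounded}

We first show that, at large scales, $w_i$ follows the average of $h_{i+1}$.

\begin{lemma} \label{lem:level}
Let $1\leq i\leq n-1$, $0<\delta<1$, $m>0$ and $B\geq0$. Let $J$ be an interval with left endpoint $t_0$.
\begin{enumerate}
\item[(a)] If $\int_s^t(h_{i+1}-m)\leq B$ for all $[s,t]\subset J$, then on $J$
\[
w_i(t)\leq\max\{w_i(t_0),(1+\delta)m\}+C_\delta(1+\sqrt B).
\]
The term $w_i(t_0)$ may be dropped once $t-t_0\geq C_\delta(h_i(t_0)+B+1)/m$.
\item[(b)] If $\int_s^t(h_{i+1}-m)\geq-B$ for all $[s,t]\subset J$, then $w_i(t)\geq(1-\delta)m-\gamma_i\sqrt B$ for all $t\in J$ with $t-t_0\geq C_\delta(m+B/m)$.
\end{enumerate}
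\end{lemma}
\begin{proof}
(a) Define $\delta'>0$ by $(1-\delta')(1+\delta)=1+\delta/2$. By \eqref{eq:dyn} and \eqref{eq:rise2}, there is a constant $A=C_\delta$ such that
\[
h_i(t)-Aw_i(t)\leq h_i(s)+\int_s^t\big(h_{i+1}+A-(1-\delta')w_i\big).
\]
Put $W=(1+\delta)m+A/(1-\delta')$. If $w_i\geq W$ on $[s,t]$, then
\[
h_i(t)-Aw_i(t)\leq h_i(s)+B-\delta m(t-s)/2.
\]
This gives $w_i(t)\leq w_i(s)+C_\delta(1+\sqrt B)$. The left side is at least $-A^2\gamma_i^2/4$, so the same inequality bounds the time for which $w_i$ can stay above $W$. Now take for $s$ the last time before $t$ at which $w_i=W$, or $t_0$ if there is none.

(b) We have $\dot h_i\geq h_{i+1}-w_i$. If $w_i\leq(1-\delta)m$ on $[s,t]$, then $h_i(t)\geq h_i(s)-B+\delta m(t-s)$. Hence $w_i$ reaches the level $(1-\delta)m$ within the stated time. Afterward, $h_i\geq((1-\delta)m/\gamma_i)^2-B$.
\end{proof}

Put $K_0=(\epsilon_n+a_{n-1}+2)^2/\gamma_n^2$. By \eqref{eq:dyn} and \eqref{eq:filter},
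\begin{equation} \label{eq:K0}
h_n\geq K_0\quad\Longrightarrow\quad -c\leq-2.
\end{equation}
Theorem \ref{thm:bounded} follows from \eqref{eq:xbounds} and the next lemma.

\begin{lemma} \label{lem:bounds}
Let $0<\mu\leq1$ and suppose that $v\leq-\mu$ on $[0,t_1)$. On this interval, $x_n\leq\max\{x_n(0),a\}$ and $h_i\leq C_0L_i$, where $C_0$ depends only on the parameters and on a bound for $\|\vec x(0)\|$. If $t_1=\infty$, then $\limsup x_n\leq a$ and $\limsup h_i\leq CL_i$, with $C$ independent of $\vec x(0)$.
\end{lemma}
\begin{proof}
Let $[s,t]$ be an interval on which $h_n\geq K_0$, and suppose that $h_n(s)\leq K$. Write $w=w_{n-1}(s)$. By \eqref{eq:K0}, $u\leq-\mu$ on this interval, so $x_n(s+\tau)\leq K+b_{n-1}-w-\mu\tau$. Let $M=\max_{[s,t]}\sqrt{h_{n-1}}$ be attained at time $s+T$. By \eqref{eq:dyn} and \eqref{eq:rise1},
\[
M^2\leq h_{n-1}(s)+(K+b_{n-1}-w)T-\mu T^2/2+C\sqrt T\,M.
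\]
Dropping the negative terms gives $M\leq Cw+C_K\sqrt T$. The last term above is therefore at most $wT+Cw+C_KT$. Substituting this back yields $M^2\leq h_{n-1}(s)+Cw+C_K/\mu$, and so $\gamma_{n-1}M\leq w+C_K\mu^{-1/2}$. Consequently,
\[
h_n(t)\leq h_n(s)-\mu(t-s)+C_KL_n.
\]
Every excursion of $h_n$ above $K_0$ thus has finite length. All excursions except one beginning at time zero have $K=K_0$. This proves both bounds on $h_n$. The bounds on $h_{n-1},\dots,h_1$ follow in turn from Lemma \ref{lem:level}(a) with $B=0$.

Finally, if $x_n\geq a$, then $\dot h_{n-1}\geq x_n-a$, and hence $u\leq-\min\{\mu,\,a_{n-1}(x_n-a)/w_{n-1}\}$. As $w_{n-1}$ is bounded, both claims about $x_n$ follow.
\end{proof}

\section{The Limiting Oscillation} \label{app:limit}

\begin{definition}
A \emph{limit motion} is a bounded $C^1$ function $X:\bbR\to[0,\infty)$ such that, with $V=X'$ and $G=V+\sqrt{2aX}$, the following hold: $G\geq0$, the function $V(s)-as$ is nonincreasing, the function $V(s)+s^2/2$ is convex, and $V''=-1$ wherever $G>0$.
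\end{definition}

\begin{lemma} \label{lem:classify}
Every limit motion satisfies $X\leq2a^3/3$. If $X(s_0)>0$, then there is a $\beta\in(s_0,s_0+5a)$ such that $X(s)=\Pi(s-\beta)$ for all $s\geq\beta$.
\end{lemma}
\begin{proof}
Suppose first that $G(s_1)=0$ and $X(s_1)>0$. Write $V(s_1)=-a\tau$ and $X(s_1)=a\tau^2/2$, and put $\beta=s_1+\tau$. We have $V(s)\leq a(s-\beta)$ for $s\geq s_1$. Since $X(\beta)\geq0$, equality must hold on $[s_1,\beta]$. Thus $X=\frac a2(\beta-s)^2$ and $G=0$ there.

The left derivative of $V$ at $\beta$ is $a$. Convexity makes the right derivative at least $a$, and it cannot exceed $a$. Hence $G>0$ just after $\beta$, and $X(\beta+s)=as^2/2-s^3/6$ until $G$ next vanishes. On this cubic, $V^2-2aX=s^3(s/4-2a/3)$, so $G$ next vanishes at $s=8a/3$, where $X>0$. Repeating the argument gives $X=\Pi(\cdot-\beta)$ on $[\beta,\infty)$.

Now consider the component of $\{X>0\}$ that contains $s_0$. By the above, it consists of a cubic arc on which $G>0$, followed by a decreasing parabolic arc on which $G=0$, where either arc might be empty. Since $X$ is bounded, the component has a finite left endpoint $\alpha$, at which $X=V=0$. So the cubic arc is nonempty and has the form $X(\alpha+s)=zs^2/2-s^3/6$ with $0<z\leq a$. This cubic has maximum $2z^3/3$ and vanishes with negative slope at $s=3z$. Therefore $G$ vanishes before $s=3z$, at a point where $X>0$. The parabolic arc that follows has length at most $2a/\sqrt3$, and $3+2/\sqrt3<5$.
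\end{proof}

\begin{definition}
A plant trajectory in $\bar S$ is \emph{$(\mu,K,\delta)$-regular} on an interval if, on that interval,
\[
h_{n-2}\leq K\mu^{-2},\qquad h_{n-1}\leq K\mu^{-1},\qquad x_n\leq a+\delta,\qquad u\geq-(1+\delta)\mu,
\]
and $u\leq-(1-\delta)\mu$ wherever $h_n\geq K$.
\end{definition}

We will use the following elementary bound. If $u\geq-2\mu$ on $[t-1/\mu,t]$, then $x_n(t-\tau)\leq x_n(t)+2\mu\tau$ there, and integration gives
\begin{equation} \label{eq:xnlower}
x_n(t)\geq\mu\big(x_{n-1}(t)-x_{n-1}(t-1/\mu)\big)-1.
\end{equation}

\begin{lemma} \label{lem:compact}
Let $\mu_k,\delta_k\to0$ and $R_k\to\infty$. Suppose that the $k$th trajectory is $(\mu_k,K,\delta_k)$-regular for $|t-t_k|\leq R_k/\mu_k$. Put
\[
X_k(s)=\mu_k^2h_{n-2}(t_k+s/\mu_k),\qquad V_k(s)=\mu_kx_{n-1}(t_k+s/\mu_k).
\]
Then a subsequence of $(X_k,V_k)$ converges locally uniformly to $(X,X')$ for some limit motion $X$.
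\end{lemma}
\begin{proof}
The functions $X_k$ are uniformly bounded, and so are the $V_k$ by \eqref{eq:xbounds}. By \eqref{eq:xnlower}, $V_k'=x_n$ is also uniformly bounded on compact sets. By \eqref{eq:dyn} and \eqref{eq:rise1}, for $s_1\leq s_2$,
\[
-a_{n-3}\mu_k(s_2-s_1)\leq X_k(s_2)-X_k(s_1)-\int_{s_1}^{s_2}V_k\leq C\sqrt{K\mu_k(s_2-s_1)}.
\]
The Arzel\`a--Ascoli theorem gives a limit $(X,V)$ with $X'=V$. The inequalities $V_k'\leq a+\delta_k$ and $V_k''=u/\mu_k\geq-1-\delta_k$ pass to the limit as the required monotonicity and convexity. Also,
\[
\mu_kh_{n-1}=V_k+\sqrt{2aX_k}-\mu_kb_{n-2}\to G,
\]
so $G\geq0$. On a compact interval where $G>0$, it follows that $h_n=x_n+w_{n-1}-b_{n-1}\to\infty$ uniformly. Hence $V_k''\to-1$ uniformly there.
\end{proof}

The next two lemmas show that the oscillation persists once it has started, and describe its effect on the lower levels.

\begin{lemma} \label{lem:persist}
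Given $K,\theta>0$, there are $\delta,R>0$ with the following property. Suppose that $\mu\leq\delta$, that a trajectory is $(\mu,K,\delta)$-regular on $[t_0-R/\mu,t_1)$, and that $\mu^2h_{n-2}(t_0)\geq\theta$. Then every subinterval of $[t_0,t_1)$ of length $R/\mu$ contains a time at which $\mu^2h_{n-2}\geq a^3/2$.
\end{lemma}
\begin{proof}
We may assume that $\theta\leq a^3/2$. By Lemma \ref{lem:classify}, a limit motion with $X(0)>0$ takes the value $2a^3/3$ in $[2a,7a]$. Lemma \ref{lem:compact} and an argument by contradiction then give $\delta>0$ and $R_1\geq7a$ for which the following holds when $\mu\leq\delta$. If the trajectory is $(\mu,K,\delta)$-regular within distance $R_1/\mu$ of $t$, and $\mu^2h_{n-2}(t)\geq\theta$, then $\mu^2h_{n-2}\geq a^3/2$ at some time in $[t+2a/\mu,t+7a/\mu]$. Iterate this statement and take $R=2R_1$.
\end{proof}

\begin{lemma} \label{lem:average}
Let $\mu\to0$ along a sequence, and fix $K$. For each $\mu$, take a trajectory that is $(\mu,K,o(1))$-regular, with $h_i\leq KL_i$ for all $i$, on an interval $J$ with left endpoint $t_0$. Suppose that every subinterval of $J$ of length $K/\mu$ contains a time at which $\mu^2h_{n-2}\geq1/K$. Then, for each $\eta>0$, there is an $R$ such that the following hold for small $\mu$.
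\begin{enumerate}
\item[(a)] If $t\in J$ is at distance at least $R/\mu$ from the ends of $J$, then $\mu^2h_{n-2}(t+s/\mu)$ is within $\eta$ of a translate of $\Pi$ for $0\leq s\leq1/\eta$.
\item[(b)] The average of $h_{n-2}/L_{n-2}$ over any subinterval of $J$ of length at least $R/\mu$ is within $\eta$ of $\kappa_{n-2}$.
\item[(c)] For $i\leq n-3$, we have $|h_i(t)/L_i-\kappa_i|\leq\eta$ for all $t\in J$ with $t\geq t_0+RL_{i+1}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Take base times whose distance from the ends of $J$, multiplied by $\mu$, tends to infinity. Every limit motion given by Lemma \ref{lem:compact} is then positive at arbitrarily negative times. By Lemma \ref{lem:classify}, it is a translate of $\Pi$. This proves (a) by contradiction.

Cut an interval $[s,t]\subset J$ into periods and apply (a) to those away from the ends of $J$. For any $\eta'>0$ and small $\mu$, this gives
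\[
\Big|\int_s^t(h_{n-2}-\kappa_{n-2}L_{n-2})\Big|\leq\eta'L_{n-2}(t-s)+B,\qquad B=C_{K,\eta'}\,\mu^{-3},
\]
which implies (b).

If $n\geq4$, apply Lemma \ref{lem:level} with $i=n-3$, with $m=(\kappa_{n-2}\pm\eta')L_{n-2}$ and with this $B$. Since $\sqrt B=o(L_{n-2})$ and both waiting times are $O(L_{n-2})$, we obtain (c) for $i=n-3$ by taking $\eta'$ and $\delta$ small. For $i=n-4,\dots,1$, apply Lemma \ref{lem:level} in turn with $m=(\kappa_{i+1}\pm\eta')L_{i+1}$ and $B=0$. The waiting time at level $i$ is $O(L_{i+1})$.
\end{proof}

\section{Proof of Theorem \ref{thm:recoil}} \label{app:recoil}

In this appendix, constants may also depend on $d$. Extend the trajectory to $t<0$ by keeping it at rest with $u=0$. By Lemma \ref{lem:bounds} and \eqref{eq:K0}, it is $(\mu,K,0)$-regular on $\bbR$ and satisfies $h_i\leq KL_i$, for some $K$ independent of $\mu$. Parts (a) and (b) will follow from Lemmas \ref{lem:persist} and \ref{lem:average} once we show that
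\begin{equation} \label{eq:trigger}
\liminf_{\mu\to0}\ \sup_t\ \mu^2h_{n-2}(t)>0.
\end{equation}

Suppose instead that this supremum tends to zero along a sequence. Then all limits in Lemma \ref{lem:compact} vanish, whatever the base times, so $\mu\sup_t|x_{n-1}|\to0$. Put $\sigma=\sup_tx_n$. If $x_n(t)=z>0$, then $u\geq-\mu$ makes $x_{n-1}$ gain at least $z^2/(2\mu)$ during the next $z/\mu$ units of time. Therefore
\begin{equation} \label{eq:sigma}
\sigma^2\leq4\mu\sup_t|x_{n-1}|\to0.
\end{equation}
Step 1 shows that $\sigma/\mu^{1/n}$ is bounded away from zero. Steps 2 and 3 show that $|x_{n-1}|\leq C$, so that $\sigma\leq C\sqrt\mu$ by \eqref{eq:sigma}. Since $n\geq3$, these two bounds contradict each other.

\subsubsection*{Step 1: The First Encounter with the Filter}

Write $\xi=(x_2,\dots,x_n)$. For $i<n$, convexity of the square gives
\[
h_i-h_i^*\geq\frac{2w_i^*}{\gamma_i^2}(w_i-w_i^*)=\frac{2w_i^*}{\gamma_i^2}(h_{i+1}-h_{i+1}^*-x_{i+1}).
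\]
Since $h_n\geq h_n^*$, downward induction yields
\begin{equation} \label{eq:tangent}
x_1\geq d_*-C\|\xi\|\qquad\text{on }\bar S.
\end{equation}
At rest states, $c=w_n-\epsilon_n$. This vanishes at $x_1=d_*$ and has positive derivative in $x_1$. Since $c$ is smooth near these states, there is a $c_0>0$ such that
\begin{equation} \label{eq:clower}
c\geq c_0(x_1-d_*)-C\|\xi\|\qquad\text{for }x_1\in[d_*,d]\text{ and small }\|\xi\|.
\end{equation}

Let $e=d-d_*$ and define $\nu>0$ by $\mu=n!\,e\,\nu^n$. With $u\equiv-\mu$ and $0\leq t\leq1/\nu$, we have $x_1-d_*=e(1-\nu^nt^n)$ and $x_j=O(\nu^{j-1})$ for $j\geq2$. For $t\leq t_0:=1/\nu-R$, this gives $x_1-d_*\geq eR\nu$. If $R$ is a large constant and $\mu$ is small, then \eqref{eq:clower} gives $c\geq\mu$ along this curve, which is therefore the true trajectory. At time $t_0$,
\[
x_1-d_*\leq neR\nu,\qquad x_2=-(ne+o(1))\nu,\qquad x_j=o(\nu)\quad(j\geq3).
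\]
Suppose that $\sigma=o(\nu)$ along a subsequence, and fix $T$. Since $\dot x_n\geq-\mu$, the estimates on $x_2,\dots,x_n$ persist on $[t_0,t_0+T]$. At time $t_0+T$, we then have $x_1-d_*\leq(ne(R-T)+o(1))\nu$ and $\|\xi\|=(ne+o(1))\nu$. For large $T$, this contradicts \eqref{eq:tangent}.

\subsubsection*{Step 2: Where the Filter Can Be Active}

By \eqref{eq:sigma}, we may assume that $x_n\leq a/2$ at all times. We claim that, for some constant $N_1>0$,
\begin{equation} \label{eq:active}
\text{if the filter is active and }x_n\geq-1,\text{ then }h_{n-2}\leq N_1\text{ and }|x_{n-1}|\leq N_1.
\end{equation}
At such a time $t$, \eqref{eq:K0} gives $h_n\leq K_0$. Then \eqref{eq:rec} gives $h_{n-1}\leq C$ and $|x_{n-1}+w|\leq C$, where $w=w_{n-2}(t)$. For $0\leq\tau\leq2w/a$, it follows that $x_{n-1}(t+\tau)\leq C-w+a\tau/2\leq C$.

Let $M$ be the maximum of $\sqrt{h_{n-2}}$ over this period. By \eqref{eq:dyn} and \eqref{eq:rise1}, $M^2\leq w^2/(2a)+Cw+C\sqrt w\,M$. As $w\geq\epsilon_{n-2}$, we get $M\leq Cw$. Using \eqref{eq:rise1} once more,
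\[
0\leq h_{n-2}(t+2w/a)\leq\frac{w^2}{2a}-\frac{2w^2}{a}+\frac{w^2}{a}+Cw^{3/2}.
\]
Hence $w\leq C$, which proves \eqref{eq:active}.

\subsubsection*{Step 3: Bounding $x_{n-1}$}

Suppose that $x_{n-1}<-N_1$ at some time. Since $x_{n-1}(0)=0$, this also occurs at a time when $x_n<0$. After that time, $x_n$ cannot return to zero: just before its first return, \eqref{eq:active} would force $\dot x_n=-\mu$. So $x_{n-1}<-N_1$ forever, and $x_{n-2}\to-\infty$, contrary to Theorem \ref{thm:bounded}. Thus $x_{n-1}\geq-N_1$ always.

Suppose next that $\sup_tx_{n-1}\to\infty$ along a subsequence. As $x_{n-2}$ is bounded, $x_{n-1}$ cannot remain above any positive level forever. It therefore has a local maximum, at a time $t$, whose value $N$ tends to infinity. There $x_n(t)=0$, and we know that $\mu N\to0$. Let $T=\sqrt{N/\mu}$. For $0\leq\tau\leq2T$, the bound $u\geq-\mu$ and \eqref{eq:dyn} give
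\[
x_n(t+\tau)\geq-1,\qquad x_{n-1}(t+\tau)\geq N-\mu\tau^2/2,\qquad h_{n-2}(t+\tau)\geq\tau(N/3-a_{n-3}).
\]
Thus $x_{n-1}>N_1$ for $\tau\leq T$, and $h_{n-2}>N_1$ for $T\leq\tau\leq2T$. By \eqref{eq:active}, the filter is inactive throughout. Then $x_{n-1}(t+2T)=-N<-N_1$, a contradiction. This proves \eqref{eq:trigger}, and with it parts (a) and (b).

\subsubsection*{Step 4: Arbitrary Initial States}

For part (c), let $\mu\to0$ along a sequence and choose any initial state for each $\mu$. By Lemma \ref{lem:bounds}, each trajectory is eventually $(\mu,K,\mu)$-regular with $h_i\leq KL_i$, where $K$ depends only on the parameters. For $n=3$, the claim follows from Lemmas \ref{lem:classify} and \ref{lem:compact}.

Let $n\geq4$. If $h_{n-2}\geq\kappa_{n-2}L_{n-2}$ at arbitrarily late times, then Lemmas \ref{lem:persist} and \ref{lem:average}(c) apply. Otherwise, Lemma \ref{lem:level}(a) with $B=0$ gives $\limsup h_i\leq(\kappa_i+o(1))L_i$ for $i=n-3,\dots,1$ in turn. \hfill$\Box$

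\section{Proof of Theorem \ref{thm:linear}} \label{app:linear}

Define $\mu$ by $\mu^{p+1}=k_1\kappa_1\lambda^n$. Then $D=\kappa_1L_1$ and $k_1\lambda^nD=\mu$. Fix $d>d_*$ and a bounded open neighborhood $O\subset\bar S$ of $(d,0,\dots,0)$ on which $x_n<a$. By Lemma \ref{lem:bounds}, there is a $K\geq K_0$ such that trajectories from $O$ satisfy $h_i\leq KL_i$ and $x_n\leq a$ for as long as $v\leq-\mu/2$. Let $\delta$ and $R$ be given by Lemma \ref{lem:persist} for this $K$ and $\theta=a^3/2$. We may assume that $\eta<\min\{\delta,1\}/4$.

\subsubsection*{Step 1: The Initial States}

Start from $(d,0,\dots,0)$ and apply $u_{nom}\equiv-\mu$. By Theorem \ref{thm:recoil}, for small $\lambda$ there are times $t_h\geq R/\mu$ and $t_0\geq t_h+1/\mu$ at which
\[
\mu^2h_{n-2}(t_h)>a^3/2,\qquad |x_1(t_0)/D-1|<\eta/2.
\]
These strict inequalities hold for a nonempty open set of starting points in $O$. The vector field is locally Lipschitz, so the flow up to time $t_0$ is continuous and injective. By invariance of domain, it maps this set to an open subset of $\bar S$. This is the set in the theorem.

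Take any such trajectory and switch to the regulator \eqref{eq:lin} at time $t_0$. Suppose, along a sequence $\lambda\to0$, that there is a first time $t_1>t_0$ at which $x_1(t_1)=\rho D$ with $\rho=1\pm\eta$. Pass to a subsequence on which $\rho$ is fixed.

\subsubsection*{Step 2: The Regulator Acts as a Push}

For as long as $u_{nom}\in[-2\mu,-\mu/2]$, \eqref{eq:xbounds} gives $|x_j|\leq C_KL_j$, and \eqref{eq:xnlower} gives $|x_n|\leq C_K$ at times $t\geq t_0$. Now $\lambda$ is a constant multiple of $\mu^{(1+2^{n-2})/n}$. The sequence $(1+2^{q-2})/q$ equals $1$ at $q=2,3$ and is strictly increasing from $q=3$ on. Since $n\geq4$, it follows that
\[
\lambda=o(\mu),\qquad \lambda^qL_{n+1-q}=\lambda^q\mu^{-2^{q-2}}=o(\mu)\quad(2\leq q\leq n-1).
\]
Also $\lambda^nr=o(\mu)$. Therefore
\begin{equation} \label{eq:aspush}
u_{nom}=-\mu\,(x_1/D+o(1)).
\end{equation}
On $[t_0,t_1]$, the right side lies strictly inside $[-2\mu,-\mu/2]$. By continuity, \eqref{eq:aspush} thus holds on all of $[t_0,t_1]$. The trajectory is then $(\mu,K,\delta)$-regular on $[0,t_1]$, and the conclusion of Lemma \ref{lem:persist} holds on $[t_h,t_1)$.

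\subsubsection*{Step 3: The Position Cannot Leave Its Band}

Let $T=L_3^{3/2}$. Then $L_3=o(T)$, $1/\mu=o(T)$ and $T=o(L_2)$. Since $|\dot x_1|\leq C_KL_2$ and $D=\kappa_1L_2^2$, the interval $J=[t_1-2T,t_1]$ lies in $[t_0,t_1]$, and $x_1=(\rho+o(1))D$ on $J$. By \eqref{eq:aspush}, $u_{nom}=-(1+o(1))\rho\mu$ on $J$.

Apply Lemma \ref{lem:average} on $J$ with $\rho\mu$ in place of $\mu$ and a larger $K$, using part (b) if $n=4$ and part (c) if $n\geq5$. The average of $h_2$ over $[t_1-T,t_1]$ is then $(\rho^{-p/2}+o(1))\kappa_2L_2$. On the other hand, $w_1=(\rho^{1/2}+o(1))\kappa_2L_2$ on $J$. Since $\dot x_1=h_2-w_1+b_1$,
\[
x_1(t_1)-x_1(t_1-T)=\big(\rho^{-p/2}-\rho^{1/2}+o(1)\big)\kappa_2L_2T.
\]
This has the sign of $1-\rho$. So $|x_1/D-1|>\eta$ already at time $t_1-T$, contradicting the choice of $t_1$. \hfill$\Box$

\section{Proof of Theorem \ref{thm:tuning}} \label{app:tuning}

Condition \eqref{eq:rule} says that $\epsilon_n\geq2a_{n-1}$ and $\epsilon_i\geq2a_{i-1}+4\ell_{i+1}$ for $i<n$. Downward induction gives $h_i^*\leq4\ell_i$ for all $i$, which is the bound on $d_*$ when $i=1$. Below, inequalities between derivatives hold almost everywhere, and $o(1)$ refers to $t\to\infty$.

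\subsubsection*{Step 1: Ultimate Bounds}

For $j\in\{1,\dots,n\}$, restart the recursion at level $j$. With $a_{-1}=0$ and $\hat w_{j-1}=0$, put
\[
\hat h_j=x_j-a_{j-2},\qquad \hat w_i=\gamma_i\sqrt{\max\{\hat h_i,\ell_i\}},\qquad \hat h_{i+1}=x_{i+1}+\hat w_i-b_i\quad(i\geq j).
\]
By \eqref{eq:xbounds} and monotonicity, $\hat h_i\leq h_i$ and $\hat w_i\leq w_i$ for $i\geq j$, with equality when $j=1$. We show by downward induction on $j$ that
\begin{equation} \label{eq:hat}
\dot{\hat w}_i\leq a_i+o(1)\quad(j-1\leq i<n),\qquad \limsup\hat h_i\leq4\ell_i\quad(j\leq i\leq n).
\end{equation}

The earlier stages of the induction give $\limsup x_{i+1}\leq4\ell_{i+1}+a_{i-1}$ for $j\leq i<n$. Starting from $\dot{\hat w}_{j-1}=0$, we obtain for increasing $i$ that
\[
\dot{\hat w}_i\leq\frac{a_i}{\epsilon_i}\max\{x_{i+1}+\dot{\hat w}_{i-1},0\}\leq\frac{a_i}{\epsilon_i}(4\ell_{i+1}+2a_{i-1})+o(1)\leq a_i+o(1).
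\]
Next, $u\leq\max\{-\mu,\,a_{n-1}+\epsilon_n-\hat w_n\}$, so
\[
\dot{\hat h}_n\leq\max\{a_{n-1}-\mu,\ 2\epsilon_n-\hat w_n\}+o(1).
\]
Since $\mu>a_{n-1}$, this gives $\limsup\hat h_n\leq4\ell_n$. Then, for $i=n-1,\dots,j$ in turn,
\[
\dot{\hat h}_i=\hat h_{i+1}-\hat w_i+b_i+\dot{\hat w}_{i-1}\leq2\epsilon_i-\hat w_i+o(1),
\]
so $\limsup\hat h_i\leq4\ell_i$. This proves \eqref{eq:hat}.

Taking $j=1$, we have $\limsup w_i\leq2\epsilon_i$ for all $i$ and $\limsup\dot w_{n-1}\leq a_{n-1}<\mu$. Since $\dot h_n=\max\{v+\dot w_{n-1},\,\epsilon_n-w_n\}$, it follows that $h_n\to\ell_n=h_n^*$.

\subsubsection*{Step 2: Convergence}

For $i<n$, equation \eqref{eq:dyn} reads
\[
\dot h_i=-(w_i-w_i^*)+f_i,\qquad f_i=h_{i+1}-h_{i+1}^*+\dot w_{i-1}.
\]
Put $e_i=\limsup|f_i|/\epsilon_i$, which is finite by Step 1, and put $e_0=e_n=0$. As $w_i$ is a strictly increasing function of $h_i$, this scalar equation gives $\limsup|w_i-w_i^*|\leq\epsilon_ie_i$, and hence $\limsup|\dot h_i|\leq2\epsilon_ie_i$. Now use $w_i\geq\epsilon_i$ and $\limsup(w_i+w_i^*)\leq4\epsilon_i$ to obtain
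\[
\limsup|\dot w_i|\leq2a_ie_i,\qquad \limsup|h_i-h_i^*|\leq4\ell_ie_i.
\]
Substituting these bounds into the definition of $f_i$ gives
\[
\epsilon_ie_i\leq4\ell_{i+1}e_{i+1}+2a_{i-1}e_{i-1}\qquad(1\leq i\leq n-1).
\]
Suppose that $\max_ie_i>0$, and let $i$ be the largest index attaining the maximum. Then the right side is strictly less than $(4\ell_{i+1}+2a_{i-1})e_i\leq\epsilon_ie_i$, a contradiction. Thus $h_i\to h_i^*$ for every $i$, and $\vec x\to\vec x^*$ by \eqref{eq:rec}. \hfill$\Box$

\end{document}
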